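# The Computational Price of Noise in Sequence Prediction by Approximate String Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction of a repetitive binary sequence observed through noise. The clean sequence has length $n$ and substring complexity $\delta$. This covers the output of any prediction suffix tree with $\delta$ nodes, of any depth. Each symbol is flipped independently with probability $(1-\varepsilon)/2$. We give a polynomial-time algorithm, knowing neither $\delta$ nor $\varepsilon$, that mispredicts only $n^{o(1)}\sqrt{n\delta}/\varepsilon^2$ clean symbols in expectation. Its regret is at most $n^{3/4+o(1)}\delta^{1/4}$ at every noise rate. Under a hypergraph planted clique conjecture, the first bound is optimal at every fixed noise rate, and the second is optimal in the worst case over rates. We then show that adversarial noise meets a higher barrier. A string can have correlation $n^{5/6-\eta}$ with a highly repetitive string and still look uniform to all polynomials of degree $n^{\Omega(1)}$. The exponent $5/6$ in this statement is sharp.

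## 1. Introduction

A prediction suffix tree (PST) forecasts a symbol from what followed the current context in the past (Ron et al., 1996; Dekel et al., 2005). This works well on repetitive data, but it is fragile. If a long theme is played twice and a tenth of its symbols are changed at random, the two copies agree only on stretches of logarithmic length.

Kim and Walder (2018) responded by letting suffixes match within a fixed Hamming radius, and showed in simulations that this helps on randomly corrupted motifs. Their theorems compare the learner with a tree that reads the same corrupted history. This leaves open whether approximate matching can compete with a tree that reads the *clean* history, and how well any efficient method can do.

In this paper we answer both questions for random noise and locate a barrier for adversarial noise. The table omits factors $n^{o(1)}$.

| Setting | Unlimited time | This paper |
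|---|---|---|
| Fixed noise rate, errors on clean symbols | $\delta$ | $\sqrt{n\delta}$ in polynomial time, conditionally optimal |
| Worst noise rate, regret | $\sqrt{n\delta}$ | $n^{3/4}\delta^{1/4}$ in polynomial time, conditionally optimal |
| Adversarial noise, regret | $\sqrt{n\delta}$ | sharp low-degree barrier at $n^{5/6}$ for small $\delta$ |

The difficulty is that long contexts have too few occurrences to average out the noise, while short contexts are too noisy to recognise. Our algorithm averages a few long matches, uses the average to recognise more matches of a shorter context, and repeats.

Section 2 sets up the problem. Section 3 presents the algorithm and its analysis, and Section 4 proves the matching lower bounds. Section 5 treats adversarial noise. Section 6 discusses earlier work.

## 2. Background

In round $t=1,\dots,n$, a randomized predictor outputs $\hat y_t\in\{\pm1\}$ and then sees $y_t\in\{\pm1\}$. The horizon $n$ is known. A *window* is an interval of positions, $x_I$ is the restriction of a string $x$ to the window $I$, and $d_H$ is Hamming distance.

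Under *random noise*, a string $x\in\{\pm1\}^n$ is fixed and the $y_t$ are independent with $\mathbb E y_t=\varepsilon x_t$, where $0<\varepsilon\le1$. Define
$$\mathrm{Err}=\mathbb E\,d_H(\hat y,x),\qquad \mathrm{Reg}=\mathbb E\,[d_H(\hat y,y)-d_H(x,y)].$$
Since $y_t$ is independent of $\hat y_t$, we have $\mathrm{Reg}=\varepsilon\,\mathrm{Err}$.

The *substring complexity* of $x$ is
$$\delta(x)=\max_{\ell\ge1}\ \frac{\#\{\text{distinct substrings of }x\text{ of length }\ell\}}{\ell}.$$
Up to a constant factor, it is at most the size of the LZ77 parse and of the smallest grammar. Moreover, $x$ can be encoded in $O(\delta(x)\log^2n)$ bits (Kociumaka et al., 2023). Exponential weights over all encodings therefore gives the middle column of the table.

**Lemma 1.**

(a) *If a PST with $s$ nodes and no side input makes $k$ mistakes on $x$, then $\delta(x)\le s+k$.*

(b) *An insertion, deletion or substitution increases $\delta$ by at most $1$. A letter-to-letter map does not increase it, and $\delta(uv)\le\delta(u)+\delta(v)+1$.*

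(c) *Let $w_0$ be the single symbol $1$. Let $w_j$ be a concatenation of runs of zeros and at most $d\ge2$ copies of $\pm w_{j-1}$. Then $\delta(w_m)\le6md$ for $m\ge1$.*

The proof is in Appendix A. By (a) and (b), our bounds apply with $\delta=s+k+r$ when such a sequence undergoes $r$ arbitrary edits before the noise is added.

We also use Fixed Share (Herbster & Warmuth, 1998; Cesa-Bianchi & Lugosi, 2006). Given $\mathcal N$ experts with forecasts in $[-1,1]$, it produces forecasts $f_t$ in time $O(\mathcal N)$ per round. With learning rate $1/8$ and share rate $1/n$,
$$\sum_t(y_t-f_t)^2\le\sum_t(y_t-f^\star_t)^2+8\big((Q+1)\ln(n\mathcal N)+1\big)\tag{1}$$
whenever $f^\star$ follows a sequence of experts with at most $Q$ switches.

## 3. Prediction by Iterated Approximate Matching

Let $S=\lceil\sqrt{\log_2n}\rceil$ and $K=2^S$. We may assume $n=K^S$, since padding $x$ with a constant symbol multiplies $n$ by at most $K^2$ and $\delta$ by at most $3$. For $0\le j\le S$, the *blocks of level $j$* partition $[1,n]$ into windows of length $K^j$.

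**Independent copies.** Suppose for now that $\varepsilon$ is known. Put $R=2S+1$ and $\alpha=\varepsilon/R$. Let $P_\pm$ be the law of $R$ independent signs with mean $\pm\alpha$. After seeing $y_t$, draw $R$ signs from
$$\tfrac12(P_++P_-)+\tfrac{y_t}{2\varepsilon}(P_+-P_-).$$
This is a probability distribution, because $|P_+-P_-|/(P_++P_-)\le\tanh(R\operatorname{artanh}\alpha)\le\varepsilon$. Its average over $y_t$ is $P_{x_t}$. We thus obtain, online, $R$ independent noisy copies of $x$, each with mean $\alpha x$. Call them $v$ and $a^j,b^j$ for $0\le j<S$.

**Profiles.** A *profile* for a block $I$ is a set $\mathcal P$ of distinct windows of length $|I|$ lying entirely before $I$. They may overlap one another. Its error is
$$\operatorname{err}(I,\mathcal P)=\frac1{|\mathcal P|}\sum_{J\in\mathcal P}d_H(x_I,x_J),$$
and the empty profile has error $0$. A profile restricts to each child of $I$ by taking the corresponding subwindows. The errors of these restrictions sum to the error of $\mathcal P$.

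For $I$ of level $j$, the operation $\mathrm{Refine}(I,\mathcal P,q)$ computes $z=|\mathcal P|^{-1}\sum_{J\in\mathcal P}a^j_J$. It returns the $q$ windows $J'$ before $I$ with the largest scores $\langle z,b^j_{J'}\rangle$, breaking ties by position.

Let $L=10\ln n$, and let $M$ be the least power of two that is at least $8L/\alpha^2$. An expert is specified by three pieces of advice:

- a guess for $\varepsilon$ in $\{n^{-2},2n^{-2},\dots,1\}$;
- a lag $h\in[n]$;
- sizes $q_0\ge\dots\ge q_S=0$ in $\{0,1,2,4,\dots,M\}$.

Experts with the same guess share their copies.

**Algorithm 1** (round $t$).

1. For each expert, start with $\mathcal P=\varnothing$. For $j=S-1,\dots,0$:
   - Restrict $\mathcal P$ to the level-$j$ block $I$ containing $t$.
   - If $q_j>q_{j+1}=0$, set $\mathcal P=\{I-h\}$.
   - If $q_j>q_{j+1}$, replace $\mathcal P$ by $\mathrm{Refine}(I,\mathcal P,q_j)$.
2. The expert's vote is $\operatorname{sign}\sum_{u\in\mathcal P}v_u$, or $+1$ if there is a tie or some step was impossible. Its forecast is its vote times its guess for $\varepsilon$.
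3. Combine the forecasts by Fixed Share and predict $\hat y_t=\operatorname{sign}f_t$.

There are $n^3\cdot O(\log n)^S=n^{3+o(1)}$ experts, so the running time is polynomial.

**Theorem 2** (random noise). *For every $x\in\{\pm1\}^n$ and $\varepsilon\in(0,1]$, with $\delta=\delta(x)$, Algorithm 1 satisfies*
$$\mathrm{Err}\le2^{O(\sqrt{\log n})}\,\frac{\sqrt{n\delta}}{\varepsilon^2},\qquad \mathrm{Reg}\le2^{O(\sqrt{\log n})}\,n^{3/4}\delta^{1/4}.$$

*Proof.* We may assume $\delta/\varepsilon^4\le n$, since otherwise both bounds are trivial. Suppose first that $\varepsilon$ is one of the guesses. We exhibit advice that predicts well and rarely changes, using Lemmas 3 and 4 below.

*The advice.* Let $c(I)$ be the number of occurrences of $x_I$ lying entirely before $I$. A child has at least as many as its parent, and the top block has none. Let $q(I)$ be $\min(c(I),M)$ rounded down to a power of two, or $0$ if $c(I)=0$.

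At time $t$, take the sizes $q(I)$ of the blocks containing $t$. Let $h$ point to the first occurrence of the largest such block with $c(I)>0$, and put $h=1$ if there is none. This advice depends only on $x$. It computes the same profile for a block $I$ at all times $t\in I$. The profile passed to Refine at level $j$ depends only on copies of higher levels.

*Its errors.* Let $E_j$ be the total error of the level-$j$ profiles, so $E_S=0$. If $I$ is refined, its parent $I^+$ has $c(I^+)<M$. The input profile then has size $\max(1,q(I^+))\ge(1+c(I^+))/2$. Apply Lemma 3 to the at most $2n$ refined blocks, and then apply Lemma 4. With probability $1-O(n^{-8})$, for all $j$,
$$E_j\le2E_{j+1}+\frac{15L}{\alpha^2}\,K\sum_{I^+\text{ of level }j+1}\sqrt{\frac{2K^j}{1+c(I^+)}}\le2E_{j+1}+O\Big(\frac{L\sqrt{Kn\delta}}{\alpha^2}\Big).$$
Hence $E_0=O(K^{3/2}L\sqrt{n\delta}/\alpha^2)$.

All but $2M$ positions $t$ have $c(\{t\})\ge M$, and so have a profile of size $M$. At most $4E_0$ of these profiles have error above $1/4$. For each of the others, Hoeffding's inequality for the fresh copy $v$ shows that the vote is wrong with probability at most $e^{-M\alpha^2/8}\le n^{-10}$. The expected number $W$ of wrong votes therefore satisfies
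$$W\le2^{O(S)}\sqrt{n\delta}/\varepsilon^2.\tag{2}$$

*Its switches.* The advice is constant on any block with $c(I)\ge M$. It can change only between two adjacent children of a block with $c(I)<M$. By Lemma 4,
$$Q\le6SK\delta M\le2^{O(S)}\delta/\varepsilon^2.\tag{3}$$

For general $\varepsilon$, round up to a guess $\tilde\varepsilon$. The laws of $y$ under $\varepsilon$ and $\tilde\varepsilon$ are within total variation $1/n$. This changes $W$ by at most $1$, so (2) and (3) still hold.

*Aggregation.* Any forecast $f$ made before $y_t$ is seen satisfies $\mathbb E(y_t-f)^2=1-\varepsilon^2+\mathbb E(f-\varepsilon x_t)^2$. Also, $\hat y_t\ne x_t$ implies $(f_t-\varepsilon x_t)^2\ge\varepsilon^2$. Taking expectations in (1) gives
$$\varepsilon^2\,\mathrm{Err}\le8\varepsilon^2W+O((Q+1)\log n).$$
Since $\delta/\varepsilon^4\le\sqrt{n\delta}/\varepsilon^2$, the first bound follows. Finally, $\mathrm{Reg}$ is at most both $\varepsilon n$ and $2^{O(S)}\sqrt{n\delta}/\varepsilon$, so it is at most their geometric mean. □

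The first lemma used above says that matching against a profile of $p$ windows is about $\sqrt p$ times more precise than matching against one window.

**Lemma 3.** *Let $I$ be a block of level $j$ and length $\ell$, with $c(I)\ge q\ge1$. Let $\mathcal P$ be a profile of size $p$, with $1\le p\le M$, that is independent of $a^j,b^j$. With probability at least $1-6n^{-9}$,*
$$\operatorname{err}\big(I,\mathrm{Refine}(I,\mathcal P,q)\big)\le2\operatorname{err}(I,\mathcal P)+15L\alpha^{-2}\sqrt{\ell/p}.$$

The second says that most blocks have many earlier occurrences.

**Lemma 4.** *The blocks of any one length $\ell$ satisfy*
$$\sum_I(1+c(I))^{-1/2}\le7\sqrt{n\delta/\ell},\qquad\#\{I:c(I)<M\}\le6\delta M.$$

Both are proved in Appendix B.

## 4. Optimality under Random Noise

Consider a tensor $Z\in\{0,1\}^{[d]^m}$. Under the null hypothesis its entries are independent fair bits. Under the planted hypothesis, each of the $m$ index sets is split into $\kappa$ known groups of equal size, and one index is selected uniformly from each group. Entries whose indices are all selected equal $1$, and the rest are fair bits.

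**Assumption HPC.** *For fixed $m\ge3$ and $\gamma>0$, along any sequence with $d\to\infty$ and $\kappa\le d^{1/2-\gamma}$, no randomized polynomial-time test distinguishes these hypotheses with error $o(1)$.*

This follows from the partitioned hypergraph planted clique conjecture of Brennan and Bresler (2020), by keeping the hyperedges that cross $m$ disjoint collections of groups.

**Theorem 5** (optimality). *Assume HPC, fix $\beta\in(0,1)$ and $\eta>0$, and write $\delta=n^\beta$. No polynomial-time predictor achieves either of the following for all large $n$ and all $x$ with $\delta(x)\le\delta$:*

(a) *$\mathrm{Err}\le n^{-\eta}\sqrt{n\delta}$, for any one fixed $\varepsilon\in(0,1)$;*

(b) *$\mathrm{Reg}\le n^{-\eta}n^{3/4}\delta^{1/4}$, for all $\varepsilon$.*

*Proof.* Fix $m>\max(3,2/\eta,1/\beta)$. Let $d$ be a large power of $2^{2m}$, and put $\kappa=d^{1/2-1/m}$ and $N=d^m$. Let $Q$ be the largest integer with $7mdQ\le(QN)^\beta$, and set $n=QN$. Then $n$ is polynomial in $d$, and $7mdQ\le\delta\le14mdQ$.

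In each part we convert a planted instance into a noisy string of length $N$. Its clean string is a letter-to-letter image of a tensor product of $m$ vectors in $\{0,\pm1\}^d$, read lexicographically. We place the converted challenge in a uniformly random one of $Q$ slots. We fill the other slots with converted planted instances that we sample ourselves, and run the predictor on the concatenation.

If the challenge is planted, Lemma 1 shows that the whole clean string has complexity at most $\delta$. The challenge slot then receives a $1/Q$ share of the expected errors.

(a) Fix $j$ with $\rho=2^{-j}\le(1-\varepsilon)/2$, and take a challenge of order $m+1$. For each set of $j$ indices in its last mode, let $Z'$ be the entrywise AND of those slices, and run the test below. Accept if any run accepts. Under the null, $Z'$ has independent Bernoulli$(\rho)$ entries. Under the planted hypothesis, a set of $j$ selected indices gives such a tensor with a box of $\kappa^m$ ones planted in it. The other slots are sampled from this latter law.

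Convert each entry independently. A one becomes $+1$ with probability $(1+\varepsilon)/2$. A zero becomes $+1$ with the probability $\pi\in[0,1]$ that solves $\rho(1+\varepsilon)/2+(1-\rho)\pi=(1-\varepsilon)/2$. The result is exactly a noisy version of the string that is $+1$ on the box and $-1$ elsewhere. The expected number of errors in the slot is
$$O(n^{-\eta}\sqrt{Nd})=o(N^{1/2-1/m})=o(\kappa^m).$$

A run accepts if $+1$ is predicted at least $\kappa^m/2$ times in the slot, and $Z'=1$ on at least three quarters of the first $\kappa^m/2$ such positions. In the planted case, a correct run accepts with probability $1-o(1)$ by Markov's inequality. Under the null, each entry is independent of the decision to predict $+1$ there. A run then accepts with probability $e^{-\Omega(\kappa^m)}$, and there are at most $d^j$ runs. This contradicts HPC.

(b) We use the Gaussian rejection kernel of Brennan, Bresler and Huleihel (2018). For a small constant $c$ and $\mu=c/\sqrt{\log n}$, it is an efficient randomized map sending the constant $1$ to $N(\mu,1)$ and a fair bit to $N(0,1)$, each up to total variation $O(n^{-3})$.

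Apply it to each entry of a challenge of order $m$. Then, in every mode, apply a normalized Hadamard matrix to each group of $d/\kappa$ indices. This preserves standard Gaussian noise. The planted mean becomes $\mu(\kappa/d)^{m/2}$ times a tensor product of sign vectors. Taking signs gives, up to total variation $o(1)$, the random noise model with
$$\varepsilon=\Theta(\mu N^{-1/4-1/(2m)}).$$
The expected number of errors in the slot is $O(n^{-\eta}N^{3/4}d^{1/4}/\varepsilon)=o(N)$.

Over the slot, $\sum\hat y_t(y_t-\varepsilon x_t)$ has variance at most $N$, and $\varepsilon N\gg\sqrt N$. So $\sum\hat y_ty_t\ge\varepsilon N/2$ with probability $1-o(1)$. Under the null the slot is uniform, and this sum has mean $0$ and variance $N$. This again contradicts HPC. □

## 5. Adversarial Noise

Now let $y$ be arbitrary. The regret against $x$ is $\mathbb E\,d_H(\hat y,y)-d_H(x,y)$. A predictor with small regret beats random guessing whenever $y$ correlates well with a repetitive string, and so distinguishes $y$ from a uniform string. We determine how much correlation can be hidden from low-degree polynomials. Let $\mathbb U$ be the uniform distribution on $\{\pm1\}^n$.

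**Theorem 6** (adversarial noise). *For every $\eta\in(0,1/6)$ there are $c>0$ and distributions $\mathbb P=\mathbb P_n$ on $\{\pm1\}^n$ with the following properties.*

(a) *With probability $1-o(1)$ over $y\sim\mathbb P$, some $x\in\{\pm1\}^n$ has $\delta(x)\le n^\eta$ and $\langle x,y\rangle\ge n^{5/6-\eta}$.*

(b) *Uniformly over polynomials $f$ of degree at most $n^c$, $\ |\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb U}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb U}f}$.*

The full proof is in Appendix C. The planted string consists of nested copies with random signs and random offsets, so that no alignment is known. We give the noise a negative covariance that cancels the correlation between closely related copies. The remaining moments are controlled by an inequality on sequences of set partitions, which produces the exponent.

**Corollary 6.1.** *Suppose a polynomial-time predictor has regret $O(n^a\delta(x)^b)$ for all $x,y$, with constants $a<5/6$ and $b\ge0$. Then, for small enough $\eta$, a polynomial-time test distinguishes $\mathbb P$ from $\mathbb U$ with error $o(1)$.*

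*Proof.* Choose $\eta$ with $a+b\eta<5/6-\eta$. Estimate the expected number of mistakes on $y$ by averaging $n$ runs, with standard error $O(\sqrt n)$. Under $\mathbb U$, this expectation is $n/2$ plus a martingale of variance $O(n)$. Under $\mathbb P$, it is at most $n/2-n^{5/6-\eta}/3$ with probability $1-o(1)$. Threshold at $n/2-n^{2/3}$. □

Theorem 6 is unconditional. As a statement about all efficient algorithms it is only evidence, since low-degree indistinguishability does not always imply hardness (Holmgren & Wein, 2021; Mao, 2026). Within the low-degree model, the exponent cannot be raised.

**Proposition 7.** *For $1\le\delta\le n$ there is a polynomial $f\ge0$ of degree $O(\log n)$ with $\mathbb E_{\mathbb U}f^2=o(1)$ and the following property. If $\delta(x)\le\delta$ and $\langle x,y\rangle>5n^{5/6}\delta^{1/6}\sqrt{\ln n}$, then $f(y)\ge1$.*

*Proof.* Let $\ell=\lceil(n/\delta)^{2/3}\rceil$ and $k=\lceil\ln n\rceil$. Summing over windows of length $\ell$, set
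$$f(y)=\sum_{I\ne J}\Big(\frac{\langle y_I,y_J\rangle}{\sqrt\ell\,\ln n}\Big)^{2k}.$$
Under $\mathbb U$ each inner product is a sum of $\ell$ independent signs, even if the windows overlap. Khintchine's inequality gives $\|f\|_2\le n^2(4k/\ln^2n)^k=o(1)$.

Suppose $f(y)<1$. If a word $\tau$ of length $\ell$ occurs $n_\tau$ times in $x$, then $\|\sum_{I:x_I=\tau}y_I\|^2\le n_\tau\ell+n_\tau^2\sqrt\ell\ln n$. There are at most $\delta\ell$ such words. By Cauchy–Schwarz,
$$\langle x,y\rangle\le\ell+\frac1\ell\sum_I\langle x_I,y_I\rangle\le\ell+\sqrt{\delta\ell n}+n\ell^{-1/4}\sqrt{\ln n}\le5n^{5/6}\delta^{1/6}\sqrt{\ln n}.\qquad\square$$

## 6. Related Work

Guarantees for finite-state predictors and suffix trees (Feder et al., 1992; Helmbold & Schapire, 1997; Dekel et al., 2005; Kim & Walder, 2018) use comparators that read the observed sequence. Weissman and Merhav (2001) study prediction of a clean individual sequence from noisy observations, relative to a given class of experts.

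The closest work is that of Kosoy (2026), who predicts a string with $z$ LZ77 phrases efficiently with $O(z\log n)$ mistakes. Avnery (2026) gives faster implementations. At a constant noise rate the observed string has $\Omega(n/\log n)$ phrases, so these bounds become linear. Theorem 5 shows that, under HPC, no efficient predictor keeps a bound nearly linear in the clean complexity once there is noise.

Repeated search with a profile of earlier matches is the idea of PSI-BLAST (Altschul et al., 1997), and averaging similar windows is that of non-local means (Buades et al., 2005). Algorithm 1 adds a schedule of shrinking windows and a worst-case analysis. Splitting an observation into independent copies is a standard device in average-case reductions (Brennan et al., 2018).

The Hadamard rotation in Theorem 5(b) follows the reduction of Brennan and Bresler (2020) to tensor PCA. The link between agnostic learning and refutation is due to Kothari and Livni (2018). Hiding a signal by reducing variance appears in Diakonikolas et al. (2017) and Bandeira et al. (2020). Wein (2025) surveys the low-degree method.

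## 7. Conclusion

Iterated approximate matching predicts any sufficiently repetitive sequence through random noise, even when the flip probability approaches $1/2$ polynomially fast. Under HPC its exponents are optimal at every fixed noise rate and at the worst rate. For adversarial noise, the low-degree barrier lies at $5/6$, above the exponent $3/4$ achieved for random noise. It remains open to base that barrier on a reduction, to decide whether the factor $\varepsilon^{-2}$ is optimal at intermediate rates, and to make the running time practical.

## References

- Altschul, S. et al. Gapped BLAST and PSI-BLAST. *Nucleic Acids Research*, 1997.
- Avnery, O. Efficient Lempel-Ziv prediction with the run-length BWT. arXiv:2611.01874, 2026.
- Bandeira, A., Kunisky, D., Wein, A. Computational hardness of certifying bounds on constrained PCA problems. *ITCS*, 2020.
- Brennan, M., Bresler, G. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.
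- Brennan, M., Bresler, G., Huleihel, W. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.
- Buades, A., Coll, B., Morel, J.-M. A non-local algorithm for image denoising. *CVPR*, 2005.
- Cesa-Bianchi, N., Lugosi, G. *Prediction, Learning, and Games*. Cambridge, 2006.
- Dekel, O., Shalev-Shwartz, S., Singer, Y. The power of selective memory. *NIPS 17*, 2005.
- Diakonikolas, I., Kane, D., Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- Feder, M., Merhav, N., Gutman, M. Universal prediction of individual sequences. *IEEE Trans. Inf. Theory*, 1992.
- Helmbold, D., Schapire, R. Predicting nearly as well as the best pruning of a decision tree. *Machine Learning*, 1997.
- Herbster, M., Warmuth, M. Tracking the best expert. *Machine Learning*, 1998.
- Holmgren, J., Wein, A. Counterexamples to the low-degree conjecture. *ITCS*, 2021.
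- Kim, D., Walder, C. Self-bounded prediction suffix tree via approximate string matching. arXiv:1802.03184, 2018.
- Kociumaka, T., Navarro, G., Prezza, N. Toward a definitive compressibility measure for repetitive sequences. *IEEE Trans. Inf. Theory*, 2023.
- Kosoy, V. Stringological sequence prediction I. arXiv:2603.26852, 2026.
- Kothari, P., Livni, R. Improper learning by refuting. *ITCS*, 2018.
- Mao, S. The polynomial-time low-degree conjecture is false. arXiv:2607.20318, 2026.
- Ron, D., Singer, Y., Tishby, N. The power of amnesia. *Machine Learning*, 1996.
- Wein, A. Computational complexity of statistics: new insights from low-degree polynomials. arXiv:2506.10748, 2025.
- Weissman, T., Merhav, N. Universal prediction of individual binary sequences in the presence of noise. *IEEE Trans. Inf. Theory*, 2001.

# Appendix

## A. Proof of Lemma 1

(a) The prediction at time $t$ is a function of $u_t$, the longest suffix of $x_1\cdots x_{t-1}$ in the tree. At most $k\ell$ windows of length $\ell$ contain a mistake. In any other window $[a,a+\ell)$, choose $t^\star$ minimizing $t-|u_t|$, and call the minimum $b\le a$. The pair $(u_{t^\star},t^\star-a)$ determines $x_{[b,a)}$. No $u_t$ in the window starts before $b$, so running the tree from $x_{[b,a)}$ reproduces the window. There are at most $s\ell$ such pairs.

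(b) An edit or a concatenation creates at most $\ell$ new substrings of length $\ell$. A letter-to-letter map sends equal substrings to equal substrings.

(c) A window of $\pm w_j$ lies inside a copy of $\pm w_{j-1}$, is all zero, or crosses one of at most $2d$ boundaries of copies. Each level thus adds at most $4d\ell+1\le5d\ell$ words of length $\ell$, and $\pm w_0$ contribute at most two. □

## B. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Condition on $\mathcal P$ and put $w=p^{-1}\sum_{J\in\mathcal P}x_J$, so that $\mathbb Ez=\alpha w$. By Hoeffding's inequality, the following hold for all coordinates and all windows $J'$, except with probability $6ne^{-L}$.

- Each coordinate of $z-\alpha w$ has magnitude at most $\sqrt{2L/p}$, since it averages $p$ distinct positions.
- $|\langle z,b^j_{J'}-\alpha x_{J'}\rangle|\le\sqrt{2L}\,\|z\|$, since $b^j$ is independent of $z$.
- $|\langle z-\alpha w,x_{J'}\rangle|\le\sqrt{2L\ell}$, since the coefficient vector of $a^j$ is an average of vectors of norm $\sqrt\ell$.

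As $p\le M\le16L/\alpha^2$, we have $\alpha\le4\sqrt{L/p}$, and so $\|z\|\le6\sqrt{L\ell/p}$. Every score is therefore within $\Delta=15L\sqrt{\ell/p}$ of $\alpha^2\langle w,x_{J'}\rangle$.

The average distance from $x_{J'}$ to the members of $\mathcal P$ is $D(J')=(\ell-\langle w,x_{J'}\rangle)/2$. At least $q$ candidates are true occurrences of $x_I$. Hence every selected window has score at least $\alpha^2\langle w,x_I\rangle-\Delta$, which gives $D(J')\le\operatorname{err}(I,\mathcal P)+\Delta/\alpha^2$. By the triangle inequality, $d_H(x_I,x_{J'})\le\operatorname{err}(I,\mathcal P)+D(J')$. □

*Proof of Lemma 4.* Say that a window has rank $i$ if it is the $i$-th occurrence of its word. Let $I=[t,t+\ell)$ be a block other than the first two and the last. Assign to it the $\ell$ windows $J=[s,s+3\ell)$ with $t-2\ell<s\le t-\ell$. Each contains $I$, and none is assigned to two blocks.

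Take the leftmost occurrence of $x_I$ inside $J$. Each earlier occurrence of $x_J$ contains a translate of it further to the left. That translate must start before $s$, and so ends before $t$. Thus $1+c(I)\ge\operatorname{rank}(J)$. For any nonincreasing $\varphi$ with values in $[0,1]$,
$$\sum_I\varphi(1+c(I))\le3+\frac1\ell\sum_J\varphi(\operatorname{rank}J).$$
There are at most $n$ windows $J$, carrying at most $3\delta\ell$ distinct words. So $\sum_J\operatorname{rank}(J)^{-1/2}\le2\sqrt{3\delta\ell n}$, and at most $3\delta\ell M$ windows have rank at most $M$. Both claims follow. □

## C. Proof of Theorem 6

### C.1. The distribution

Fix $m=3r$ with $r$ an integer and $2/m<\eta$. Constants may depend on $m$, and $n$ is large. Let $B=\lfloor d^{1/(4m)}\rfloor$, where $d$ is the largest integer with $2Bd^m\le n$. Then $n\le d^{m+1}$. Number the positions $0,\dots,n-1$. Write $\mathbf 1_t$ for the unit vectors of $\ell^2(\mathbb Z)$, and $\|\theta\|$ for the distance from a real $\theta$ to $\mathbb Z$.

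The *key* consists of independent variables $a_{j,i}$ and $p_{j,i}$, for $j\in[m]$ and $i\in[d]$. Each $a_{j,i}$ is a uniform sign. Each $p_{j,i}$ is a sum of $B$ independent uniform elements of $\{0,\dots,d^j-1\}$. For $\mathbf i\in[d]^m$, put $a(\mathbf i)=\prod_ja_{j,i_j}$ and $p(\mathbf i)=\sum_jp_{j,i_j}<n$.

For $F\subseteq[m]$, let $\sigma(F)$ be the $(r+1)$-th largest element of $F$, or $0$ if $|F|\le r$. Thus at most $r$ elements of $F$ exceed $\sigma(F)$. Put $\sigma(\mathbf i,\mathbf i')=\sigma(\{j:i_j\ne i'_j\})$.

Let $\phi_\sigma\in\ell^2(\mathbb Z)$ have as its Fourier transform the indicator of $\|\theta\|\le d^{-\sigma}$. It is real, and $|\phi_\sigma(t)|\le\min(1,2d^{-\sigma},1/|t|)$. Define a vector and a symmetric operator by
$$u=\sum_{\mathbf i}a(\mathbf i)\mathbf 1_{p(\mathbf i)},\qquad A=\sum_{\mathbf i,\mathbf i'}a(\mathbf i)a(\mathbf i')\sum_{t\in\mathbb Z}\phi_{\sigma(\mathbf i,\mathbf i')}(t)\,\mathbf 1_{p(\mathbf i)+t}\mathbf 1_{p(\mathbf i')+t}^{\top}.$$

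Call the key *good* if, for every $j$:

- (G1) every interval of $3Bd^{j-1}$ integers contains $p_{j,i}$ for at most $20B$ indices $i$;
- (G2) the Fourier transform of $s_j=\sum_ia_{j,i}\mathbf 1_{p_{j,i}}$ has modulus at most $\sqrt{20Bd}$ everywhere.

The key is good with probability at least $1-2^{-B}$. For (G1), each value of $p_{j,i}$ has probability at most $d^{-j}$, so each count has mean at most $3B$. Chernoff's bound gives failure probability $2^{-20B}$ for each of $O(n)$ intervals. For (G2), Hoeffding's inequality bounds the modulus by $4\sqrt{Bd}$ at one frequency, except with probability $4e^{-4B}$. A grid of $n^3$ frequencies suffices, since the derivative is $O(nd)$.

**Lemma 8.** *Under (G1), let $\sigma\ge0$ and $J\subseteq\{\sigma+1,\dots,m\}$. Any interval of $d^\sigma$ integers contains $\sum_{j\in J}p_{j,i_j}$ for at most $(20B)^{|J|}$ tuples. For a good key, $\|A\|_{\rm op}\le B^{2m}d^r$.*

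*Proof.* Let $j=\max J$. The other terms sum to less than $2Bd^{j-1}$, so $p_{j,i_j}$ is confined to an interval of $3Bd^{j-1}$ integers. This leaves at most $20B$ choices of $i_j$, and the first claim follows by induction.

Split $A$ according to the set $F$ of levels where $\mathbf i$ and $\mathbf i'$ differ. Inclusion–exclusion gives
$$A=\sum_{T\subseteq F\subseteq[m]}(-1)^{|F\setminus T|}\,C_TD_{F,T}C_T^\top.$$
Here $C_T$ is convolution with all the $s_j$, $j\in T$. With $\sigma=\sigma(F)$, the operator $D_{F,T}$ is diagonal with entries
$$\sum_{(i_j)_{j\notin T}}\phi_\sigma\Big(t-\sum_{j\notin T}p_{j,i_j}\Big).$$
By (G2), $\|C_T\|^2\le(20Bd)^{|T|}$.

To bound a diagonal entry, fix the indices with $j\le\sigma$. Cover the range of the remaining sum by at most $n$ consecutive intervals of length $d^\sigma$. The maxima of $|\phi_\sigma|$ over these intervals sum to $O(d^{-\sigma}\log n)$. The first claim then gives
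$$\|D_{F,T}\|\le d^{|[\sigma]\setminus T|}(20B)^{m-|T|}\,O(d^{-\sigma}\log n).$$
The total power of $d$ is $|T\setminus[\sigma]|\le r$. Summing the $3^m$ terms gives $\|A\|_{\rm op}=O(B^md^r\log n)\le B^{2m}d^r$. □

Put $\lambda=d^{-r/2}B^{-2m}$. If the key is not good, let $y$ be uniform. Otherwise draw a Gaussian vector $\xi\in\mathbb R^n$ whose mean and covariance are the restrictions of
$$\lambda u\quad\text{and}\quad \mathrm{Id}-\lambda^2A.$$
By Lemma 8, this covariance has spectrum in $[1/2,2]$, and $|\lambda u_t|\le1$. Given $\xi$, draw the signs $y_t$ independently, with mean $\xi_t/B$ clipped to $[-1,1]$. This defines $\mathbb P$. Clipping occurs with probability $e^{-\Omega(B^2)}$.

### C.2. Proof of part (a)

Condition on offsets $p_{j,i}$ satisfying (G1). Greedily choose $I_j\subseteq[d]$, of size at least $d/(20B)$, whose offsets are pairwise at least $2Bd^{j-1}$ apart. Put $\mathcal I=\prod_jI_j$ and $w=\sum_{\mathbf i\in\mathcal I}a(\mathbf i)\mathbf 1_{p(\mathbf i)}$. At each level the copies are disjoint, so $w$ has the form of Lemma 1(c).

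Replacing the zeros of $w$ all by $+1$, or all by $-1$, gives two strings of complexity at most $6md\le n^\eta$. Their average is $w$, so it suffices to bound $\langle w,y\rangle$ from below.

The product $\langle w,u\rangle$ is the sum of $a(\mathbf i)a(\mathbf i')$ over pairs with $\mathbf i\in\mathcal I$ and $p(\mathbf i)=p(\mathbf i')$. Its mean over the signs is $|\mathcal I|\ge(d/20B)^m$. By Lemma 8 it has at most $(20Bd)^m$ terms. Each nonconstant monomial in the signs arises from at most $2d^{m-1}$ pairs. So the variance is at most $2d^{m-1}(20Bd)^m$, and its ratio to the squared mean is $O(B^{3m}/d)=o(1)$. Hence $\langle w,u\rangle\ge|\mathcal I|/2$ with probability $1-o(1)$.

Given a good key, the Gaussian noise and the rounding each contribute variance $O(n)$. With probability $1-o(1)$, therefore,
$$\langle w,y\rangle\ge\frac{\lambda|\mathcal I|}{2B}-n^{0.6}=\Omega(d^{5m/6}B^{-3m-1})-n^{0.6}\ge n^{5/6-\eta}.$$
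The last step uses $B^{3m+1}\le d$ and $d^{5m/6-1}\ge n^{5/6-2/m}$.

### C.3. Proof of part (b)

By Cauchy–Schwarz in the Fourier basis of the cube, it suffices to show
$$\sum_{1\le|T|\le\sqrt B}\Big(\mathbb E_{\mathbb P}\prod_{t\in T}y_t\Big)^2=o(1).\tag{4}$$

For $k\le\sqrt B$, define $\Phi_k\in\ell^2(\mathbb Z^k)$ by
$$\Phi_k(t_1,\dots,t_k)=\mathbb E\sum_{\mathcal M}\ \prod_{\{e,f\}\in\mathcal M}(-A_{t_et_f})\prod_{e\text{ unmatched}}u_{t_e}.$$
Here $\mathcal M$ runs over the partial matchings of $[k]$, and the expectation is over all keys. For distinct positions, the Gaussian moment formula gives
$$\mathbb E_{\mathbb P}\prod_ey_{t_e}=(\lambda/B)^k\,\Phi_k(t_1,\dots,t_k)+O(n^{3k}2^{-B}).\tag{5}$$
The error term covers clipping, by Cauchy–Schwarz, and bad keys, for which $|u_t|\le n$ and $|A_{st}|\le n^2$. These errors contribute $n^{O(\sqrt B)}2^{-2B}=o(1)$ to (4).

We bound $\|\Phi_k\|_2$ through its Fourier transform on $(\mathbb R/\mathbb Z)^k$. Expanding $u$ and $A$ attaches an index $\mathbf i^e$ to each $e\in[k]$. Let $\pi_j$ be the partition of $[k]$ into classes by the value of $i^e_j$, and let $\pi=(\pi_1,\dots,\pi_m)$. At most $d^{\sum_j|\pi_j|}$ index tuples have pattern $\pi$. The number $\sigma_{ef}=\sigma(\mathbf i^e,\mathbf i^f)$ depends only on $\pi$. At a frequency $\theta$, each tuple contributes the product of three factors.

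1. *Signs.* This factor is $1$ if every class of every $\pi_j$ has even size, and $0$ otherwise. We keep only such even patterns.
2. *Offsets.* Each class $b$ of $\pi_j$ contributes the characteristic function of $p_{j,1}$ at $\theta_b=\sum_{e\in b}\theta_e$. Its modulus is at most $\min(1,(2d^j\|\theta_b\|)^{-B})$.
3. *Matchings.* Let $G$ be the graph on $[k]$ that joins $e$ and $f$ when $\|\theta_e+\theta_f\|\le d^{-\sigma_{ef}}$. This factor is $\sum(-1)^{|\mathcal M|}$ over the matchings of $G$. Its modulus is at most $k^k$. It vanishes if some component of $G$ is a single edge.

Let $\Omega_\pi$ be the set of $\theta$ such that $\|\theta_b\|\le d^{-j}$ for all $j$ and all $b\in\pi_j$, and no component of $G$ is a single edge. Then
$$|\widehat\Phi_k(\theta)|\le k^k\sum_\pi d^{\sum_j|\pi_j|}\big(\mathbb 1[\theta\in\Omega_\pi]+2^{-B}\big).$$

**Lemma 9.** *Every even pattern satisfies $\operatorname{vol}(\Omega_\pi)\le(2k)^k\,d^{\,rk-2\sum_j|\pi_j|}$.*

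There are at most $k^{mk}$ patterns. Plancherel's identity and Lemma 9 give
$$\|\Phi_k\|_2\le k^{(m+1)k}\big((2k)^{k/2}d^{rk/2}+d^{mk/2}2^{-B}\big)\le B^{mk}d^{rk/2}.$$
Thus $(\lambda/B)^k\|\Phi_k\|_2\le B^{-k}$. Together with (5), this proves (4). □

### C.4. Proof of Lemma 9

Partition $\Omega_\pi$ according to a canonical spanning forest $H$ of $G$, with one tree for each component. There are at most $k^k$ forests. Fix one, and note that none of its components is a single edge.

*From volume to rank.* A *relation of level $j\ge1$* is either a class of $\pi_j$ or an edge $\{e,f\}$ of $H$ with $\sigma_{ef}=j$. Every such relation $b$ satisfies $\|\theta_b\|\le d^{-j}$. Let $\rho_j$ be the rank of the indicator vectors of the relations of level at least $j$.

Choose a basis greedily from the highest level down, so that $\rho_j-\rho_{j+1}$ basis vectors have level $j$. Linearly independent integer forms are independent and uniform on the torus. The volume for this forest is therefore at most
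$$\prod_j(2d^{-j})^{\rho_j-\rho_{j+1}}\le2^kd^{-\sum_j\rho_j}.$$
It remains to prove
$$\sum_{j=1}^m(2|\pi_j|-\rho_j)\le rk.\tag{6}$$

*A lower bound on the rank.* A relation *splits* a pair if it contains exactly one of its elements. For a two-element class $P$ of $\pi_j$, let $\nu_j(P)$ be the least size of a relation of level at least $j$ that splits $P$. Put $\nu_j(P)=\infty$ if there is none. We claim that
$$\rho_j\ge|\pi_j|+\sum_P1/\nu_j(P).\tag{7}$$

Consider the linear map that sends $v\in\mathbb R^k$ to the differences $v_e-v_f$ over the pairs $P=\{e,f\}$ of $\pi_j$. It annihilates the $|\pi_j|$ independent class indicators.

Process the pairs with finite $\nu_j(P)$ in increasing order of that value. Whenever $P$ is not split by a relation already chosen, choose a smallest relation that splits it. The images of the chosen relations are independent, because each is nonzero at a coordinate where all earlier ones vanish. The relation chosen for $P$ newly splits at most $\nu_j(P)$ pairs, each with value at least $\nu_j(P)$. It thus accounts for at most $1$ of the sum in (7). This proves the claim.

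*Charging to points.* Give the point $e$ a charge at each level $j$. The charge is $1/|b|$ if its class $b$ has size at least $4$, and $\frac12(1-1/\nu_j(P))$ if its class is a pair $P$. By (7), the charges at level $j$ sum to at least $2|\pi_j|-\rho_j$. So (6) follows once each point has total charge at most $r$.

If the class of $e$ is never a pair, its total is at most $m/4<r$. Otherwise, let $j_0$ be the highest level at which its class is a pair, say $P=\{e,f\}$. At every level where its class is not $P$, the charge is at most $1/4$. Indeed, that class either has size at least $4$, or is a pair below level $j_0$ that is split by $P$.

*Case 1: $\sigma_{ef}>j_0$.* There are $r$ levels above $j_0$ at which $e$ and $f$ lie in different classes. Let $\nu\ge4$ be the least size of the class of $e$ at these levels. They contribute at most $r/\nu$. Since those classes split $P$, every level at which $P$ is a class contributes at most $\frac12(1-1/\nu)$. This quantity exceeds $1/4$, so it bounds the charge at all the other $2r$ levels. The total is at most
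$$r/\nu+r(1-1/\nu)=r.$$

*Case 2: $\sigma_{ef}\le j_0$.* Now $P$ is an edge of $G$, and it is not a whole component. So $H$ has an edge $\{e',g\}$ with $e'\in P$ and $g\notin P$. Whenever $P$ is a class, $e'$ and $g$ lie in different classes. At most $r$ such levels exceed $\sigma_{e'g}$, and each contributes at most $1/2$. At the remaining such levels, the relation $\{e',g\}$ is available to split $P$, so the charge is at most $1/4$. The total is at most
$$r/2+2r/4=r.$$

This proves (6). Summing over the forests proves the lemma. □
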